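# Model-Free Learning of Consumer Preferences at Parametric Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company shows menus of products to consumers, records one choice from each, and must name the best of $K$ products with error probability at most $\delta$. It can assume a parametric choice model and risk being wrong, or avoid the assumption and pay in extra votes. We prove that the payment is a universal constant factor for logit, probit, exponomial, and every other random utility model whose i.i.d. noise has a log-concave reversed hazard rate. Let $T\log(1/\delta)$ be Chernoff's lower bound for a company that is told the noise law. We construct a policy that is correct whenever one product is the most popular in every menu containing it, and that uses at most $(7T+11+o(1))\log(1/\delta)$ expected votes on each of these models. The factor drops to $2+o(1)$ when the problem is much harder than a duel between the two best products, and 2 is sharp. We also show that $\lceil\log_2K\rceil$ nested menus are optimal up to a universal constant. At every confidence level $\delta\le1/4$, a second model-free policy comes within logarithmic factors of a company that knows all choice probabilities up to the names of the products. Some condition on the noise is necessary: for uniform noise, the price of robustness can grow linearly in $K$.

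*Key words*: sequential learning, preference learning, random utility models, dynamic assortments, instance optimality

## 1. Introduction

**Problem Overview.** A company running a crowdvoting campaign decides which menu each consumer sees, when to stop, and which product to launch. A parametric model appears to help with all three decisions. It pools votes across menus, and it lets the company reject a product without ever showing it next to the leader. However, the error guarantee then holds only if the model is true.

Feng, Caldentey and Ryan (2022), henceforth FCR, responded to this dilemma with a worst-case analysis. They assume that consumers share a ranking and that, in every menu, shares fall by at least a known factor $p$ from each product to the next. They find the hardest such preference and show that nested menus are optimal against it. This leaves the underlying question open. *On the population it actually faces, how many more votes does a model-free company need than one that knows the right model?*

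The answer could plausibly be large. There are exponentially many menus, and the value of a large menu depends strongly on the noise. With one good product among $K-1$ equals, the required number of votes scales as $K$ under logit, $K/\log K$ under probit, and $1/K$ under the exponomial model (Section 8). A model-free company must match all three without knowing which applies.

**Summary of Methodology and Results.** For correctness, our policies need only a product that outsells each rival whenever both are shown. They need no ranking of the other products and no separation parameter. We measure their speed on each random utility instance separately.

1. The price of robustness is at most a universal constant, whatever the number of products, the utilities and the noise law within our class (Theorem 1). For problems much harder than a single duel, its worst-case limit is exactly 2 (Theorem 1 and Proposition 2).
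2. A linear program over the menus "top 2, top 4, top 8, …" determines the difficulty of every instance up to a universal constant (Theorem 2).
3. The Halve-and-Verify policy attains this rate for every $\delta$, up to an additive term that does not depend on $\delta$. For $p\ge1/2$ it also attains the worst-case rate of FCR up to a constant, without being told $p$ (Theorem 3).

## 2. Related Literature

**Methodology:** Our analysis draws on three areas.

1. *Sequential Hypothesis Testing:* The benchmark is the max-min problem of Chernoff (1959), in the fixed-confidence form of Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Lower bounds averaged over relabelings appear in Simchowitz et al. (2017). Our stopping rule is a test by betting (Shafer 2021).

2. *Ranking and Selection:* The closest result is that of Heckel et al. (2019). For pairwise comparisons with probabilities bounded away from zero, they show that parametric assumptions save at most logarithmic factors. They cover general ranking goals, whereas we select one product. We allow all menus and arbitrarily small probabilities, and we obtain universal constants.

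   For menus, Chen et al. (2018) and Saha and Gopalan (2020a) give instance-dependent bounds under the logit model. Our main alternative hypothesis, which raises one product to the level of the best, is the one used by Saha and Gopalan. For general noise, Saha and Gopalan (2020b) give a worst-case bound that is linear in $K$ and takes a noise-dependent constant as input. We know of no earlier instance-optimal result for probit or exponomial menus. Our correctness assumption is the existence of a generalized Condorcet winner (Agarwal et al. 2020, Haddenhorst et al. 2021).

3. *Best Arm Identification:* Our finite-sample policy combines sequential halving (Karnin et al. 2013) with verification of a candidate (Karnin 2016).

**Applications:** Two streams of work are most relevant.

1. *Crowdvoting:* Yang and Feng (2026) improve on FCR with a simple elimination policy. It uses $p$, has instance-specific guarantees, and is optimal in the worst case. FCR ask about dropping the ranking assumption, about instance-specific optimality, and about sparse designs beyond their class. Theorems 2 and 3 answer these questions up to constant factors for our random utility models.

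2. *Choice Modeling:* The exponomial model is due to Alptekinoğlu and Semple (2016). Vojnović and Yun (2016) show that the effect of menu size on passive estimation depends on the noise law. The view of a choice as a race between clocks is classical (Marley and Colonius 1992).

## 3. Roadmap of Analysis and Results

We represent a vote as a race in which the best product has a unit-rate exponential clock. Under our condition on the noise, every other clock has a nondecreasing hazard rate (Lemma 1). This has two consequences.

First, a menu carries no more parametric information against a product than a simple function of that product's share (Lemma 2). If the best product is on the menu, a direct comparison of vote counts recovers half of this bound.

Second, merging menus never blurs a comparison. We can therefore take any parametric design, merge its menus at random, and add the best product to each merged menu. The result is a model-free design of comparable cost (Theorem 1).

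A related rearrangement turns any design into a nested one (Theorem 2). Finally, we show that a rough ordering of the products, which is cheap to learn, serves as well as the true one (Theorem 3).

## 4. Model and Problem Formulation

A *menu* is a nonempty set $S\subseteq[K]$, where $K\ge2$. A *preference* $f$ assigns to each menu a distribution $f(\cdot|S)$ on $S$. Logarithms are natural unless marked otherwise.

**Definition 1.** Product $i$ is the *favorite* of $f$ if $f(i|S)>f(j|S)$ whenever $j\ne i$ and $i,j\in S$. The class of preferences that have a favorite is $\mathcal F$. ⋄

The class $\mathcal M_p$ of FCR consists of the positive preferences with a ranking such that $f(j|S)\le pf(i|S)$ whenever $i$ is ranked above $j$ and both are in $S$. For $p<1$ it is contained in $\mathcal F$.

**Definition 2.** Let $G$ be a continuous distribution function. In a *random utility model* with noise $G$, a consumer picks the displayed product that maximizes $u_i+\xi_i$, where the $\xi_i$ are i.i.d. with law $G$. The class $\mathcal M_G$ consists of these preferences for all $u\in\mathbb R^K$ with a unique largest coordinate. The noise is *regular* if
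$$G(x)=e^{-R(x)},\qquad R(x)=\int_x^\infty r(y)\,dy,$$
for a log-concave function $r:\mathbb R\to[0,\infty)$, called the reversed hazard rate. ⋄

**Remark 1.** Logit has $r(x)=e^{-x}$. The exponomial model, in which $-\xi_i$ is exponential, has $r(x)=\mathbb I\{x<0\}$. Probit has $(\log r)''(x)=-\operatorname{Var}(\xi\mid\xi\le x)<0$. Logistic noise has $r(x)=1/(1+e^x)$. All four are regular. ⋄

When analyzing $f\in\mathcal M_G$, we label the products so that $u_1>u_2\ge\dots\ge u_K$. We write $f^j$ for the preference obtained by raising $u_j$ to $u_1$.

**The Company's Decision Problem.** A policy chooses menus adaptively, receives one independent vote from each, stops at a time $\tau$, and selects a product. It is *$\delta$-accurate on* $\mathcal M$ if, under every $f\in\mathcal M$, it stops almost surely and selects the favorite with probability at least $1-\delta$.

Let $\mathrm{KL}_S(f\|f')$ be the Kullback–Leibler divergence between $f(\cdot|S)$ and $f'(\cdot|S)$, and let $\mathrm{kl}$ be its Bernoulli version. A *design* assigns a weight $N(S)\ge0$ to each menu. The *characteristic time* $T(f;\mathcal M)$ is the least total weight of a design such that
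$$\sum_SN(S)\,\mathrm{KL}_S(f\|f')\ge1\quad\text{for every }f'\in\mathcal M\text{ with a different favorite.}\tag{1}$$
It is the reciprocal of Chernoff's information measure. By continuity, (1) also holds for any limit of such $f'$ that charges every outcome charged by $f$.

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). If $N_S$ counts the displays of $S$, and the event $\mathcal A$ is determined by time $\min(\tau,n)$ for some $n$, then
$$\sum_S\mathbb E_f[N_S]\,\mathrm{KL}_S(f\|f')\ge\mathrm{kl}\big(\mathbb P_f(\mathcal A),\mathbb P_{f'}(\mathcal A)\big).\tag{2}$$
It follows that, for $\delta<1/2$, every policy that is $\delta$-accurate on $\mathcal M$ satisfies
$$\mathbb E_f[\tau]\ge T(f;\mathcal M)\,\mathrm{kl}(\delta,1-\delta)\quad\text{for }f\in\mathcal M,\tag{3}$$
where $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$ as $\delta\downarrow0$. Our benchmark is $T_G:=T(f;\mathcal M_G)$. The *price of robustness* is $T(f;\mathcal F)/T_G$.

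## 5. The Price of Robustness

A model-free company can test a candidate $c$ by betting. It keeps a wealth $W_j$, initially 1, for each $j\ne c$. When both products are displayed, a *bet of size* $\beta\in[0,1)$ multiplies $W_j$ by $1+\beta$ if the vote is for $c$, and by $1-\beta$ if it is for $j$. Other votes leave $W_j$ unchanged. If $j$ is the favorite, then $W_j$ is a nonnegative supermartingale, so after any fixed number of bets
$$\mathbb P(W_j\ge1/\delta)\le\delta.\tag{4}$$

When the two shares are $a\ge b$, the best bet has expected logarithmic gain
$$\mathrm{JS}(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.$$
For $f$ with favorite 1, let $T_0=T_0(f)$ be the least total weight of a design such that
$$\sum_{S\ni1,j}N(S)\,\mathrm{JS}\big(f(1|S),f(j|S)\big)\ge1\quad\text{for all }j\ge2.\tag{5}$$
A standard explore-then-verify argument attains this value.

**Proposition 1.** *There are policies $\pi_\delta$, each $\delta$-accurate on $\mathcal F$, such that $\limsup_{\delta\downarrow0}\mathbb E_f[\tau]/\log(1/\delta)\le T_0(f)$ for every $f\in\mathcal F$ with positive choice probabilities. In particular, $T(f;\mathcal F)\le T_0(f)$ for such $f$.*

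Our first main result compares $T_0$ with the parametric benchmark.

**Theorem 1.** (Price of robustness) *Let $G$ be regular and $f\in\mathcal M_G$. Let $\gamma=f(1|\{1,2\})-f(2|\{1,2\})$. Then*
$$T_0\le7T_G+11\le32\,T_G\qquad\text{and}\qquad\sqrt{T_0}\le\sqrt{2T_G}+\frac{11}{\gamma}.$$

A duel between the two best products has characteristic time of order $\gamma^{-2}$. The price is therefore at most $2+o(1)$ whenever the whole problem is much harder than this duel.

The proof, in Appendix B, rests on two lemmas.

**Lemma 1.** (Clocks) *Let $G$ be regular and $u_1\ge\dots\ge u_K$. There are independent times $Z_i$ with $\mathbb P(Z_i>s)=e^{-\Lambda_i(s)}$ and $\Lambda_i(s)=\int_0^sh_i$, such that each consumer picks the displayed product with the smallest $Z_i$. Each $h_i$ is nondecreasing, and $1=h_1\ge h_2\ge\dots\ge h_K\ge0$. Passing to $f^j$ replaces $h_j$ by 1.*

Write $\Lambda_S=\sum_{i\in S}\Lambda_i$ and $Z_S=\min_{i\in S}Z_i$, and define
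$$\mu_S=\mathbb E[Z_S]=\int_0^\infty e^{-\Lambda_S},\qquad\rho_i(S)=\frac1{\mu_S}\int_0^\infty h_ie^{-\Lambda_S}.$$
Then $f(i|S)=\mu_S\rho_i(S)$ for $i\in S$. If $1\in S$, then $\mu_S=f(1|S)$, and $\rho_i(S)$ is the ratio of the shares of $i$ and 1. Let $\psi(\rho)=1-\rho+\rho\log\rho$.

**Lemma 2.** (Information in a menu) *Under the assumptions of Lemma 1, if $j\in S\subseteq S'$, then*
$$\mathrm{KL}_S(f\|f^j)\le\mu_S\,\psi(\rho_j(S))\qquad\text{and}\qquad\rho_j(S')\le\rho_j(S).$$

Outside the logit model, raising $u_j$ also changes the relative shares of the other products, and a parametric company can exploit these changes. The first inequality accounts for all of this indirect evidence.

The next two results show that the constant 2 is sharp and that a log-concave density would not be enough.

**Proposition 2.** *Under logit noise with $u=(\Delta,0,\dots,0)$,*
$$\liminf_{\Delta\downarrow0}\Delta^2\,T(f;\mathcal F)\ge4(K-1),\qquad\limsup_{\Delta\downarrow0}\Delta^2\,T_G\le2(\sqrt K+2)^2.$$

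Here $\gamma\sim\Delta/2$. Letting $\Delta\downarrow0$ and then $K\to\infty$, the term $11/\gamma$ becomes negligible and the price tends to 2.

**Proposition 3.** *Let $G$ be uniform on $[0,1]$ and $K=n+2\ge4$. There is $f\in\mathcal M_G\cap\mathcal F$ with $T_G\le24n+4$ and $T(f;\mathcal F)\ge n^2/4$.*

## 6. Nested Menus and the Required Number of Votes

Programs (1) and (5) have exponentially many variables. We now replace them by a small program. Put
$$M=\lceil\log_2K\rceil,\qquad K_l=\min(2^l,K),\qquad t_k=2^{k-1}+1.$$
For $1\le k\le l\le M$, let
$$\eta_{kl}=\Big(\sqrt{f(1|[K_l])}-\sqrt{f(t_k|[K_l])}\Big)^2.$$
The *nested index* of $f$ is
$$H=\min\Big\{\sum_{l=1}^Mn_l:\ n\ge0,\ \ \sum_{l\ge k}n_l\,\eta_{kl}\ge1\text{ for }k=1,\dots,M\Big\}.\tag{6}$$
It involves only market shares, and $H\ge1$.

**Theorem 2.** (Nested menus suffice) *Let $G$ be regular and $f\in\mathcal M_G$.*

*(i) We have $H/1056\le T_G\le T(f;\mathcal F)\le2H$. The last bound is attained by a design supported on $[K_1],\dots,[K_M]$.*

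*(ii) Suppose a policy, possibly designed for this $f$, selects the favorite with probability at least $3/4$ under every relabeling of $f$. Then its expected number of votes, averaged over the relabelings, is at least $H/7680$.*

The proof is in Appendix C. Part (ii) applies to a company that knows the noise law and the list of utilities, and lacks only the assignment of utilities to products.

## 7. Model-Free Learning and the Halve-and-Verify Policy

The policy of Proposition 1 explores every menu, so it is useful only for very small $\delta$. We now give a policy with a guarantee for every $\delta$.

A *padded display* $(A,q)$ shows all products in $A$, together with each other product independently with probability $q$. Padding lets the company enlarge a menu without ranking the weak products. Let $Q=\{0,2^{-M},2^{-M+1},\dots,1\}$.

**Algorithm 1: Halve-and-Verify**

For epochs $m=1,2,\dots$, set $\varepsilon=2^{-m/2}/12$, $\delta_m=\delta/(m(m+1))$ and $A_M=[K]$. Perform the following steps with fresh votes.

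*Step 1 (Halve).* For $l=M,\dots,1$:

- For each $q\in Q$, show $(A_l,q)$ to $\lceil\varepsilon^{-2}\log(192K^2)\rceil$ consumers. For $i\in A_l$, let $\hat x_{lq}(i)$ be the square root of the fraction who vote for $i$.
- Form a graph on $A_l$ with an arc $i\to j$ if $\hat x_{l'q}(i)>\hat x_{l'q}(j)+2\varepsilon$ for some $l'\ge l$ and some $q$.
- Let $A_{l-1}$ consist of the $2^{l-1}$ vertices with the fewest ancestors, breaking ties arbitrarily.

Let $c$ be the only member of $A_0$.

*Step 2 (Allocate).* Set $\hat g_{lq}(j)=(\hat x_{lq}(c)-\hat x_{lq}(j)-2\varepsilon)^+$ for $j\in A_l$, and $\hat g_{lq}(j)=0$ otherwise. Find a distribution $\lambda$ on pairs $(l,q)$ that maximizes
$$\min_{j\ne c}\sum_{l,q}\lambda_{lq}\,\hat g_{lq}(j)^2.$$

*Step 3 (Verify).* Set every wealth to 1. For each of $\lceil48\cdot2^m\log(16K/\delta_m)\rceil$ consumers, draw $(l,q)$ from $\lambda$ and show $(A_l,q)$. Against each $j\ne c$, place a bet of size
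$$\beta=\frac{\hat g_{lq}(j)}{2(\hat x_{lq}(c)+\varepsilon)}.$$
If every final wealth is at least $1/\delta_m$, stop and select $c$. □

The only optimization is a linear program with $O(\log^2K)$ variables, solved once per epoch.

**Theorem 3.** (Accuracy and sample complexity) *There is a universal constant $C$ with the following properties for all $\delta\in(0,1)$.*

*(i) Halve-and-Verify is $\delta$-accurate on $\mathcal F$. For each fixed $f\in\mathcal F$, $\mathbb E_f[\tau]=O(\log(1/\delta))$ as $\delta\downarrow0$.*

*(ii) If $G$ is regular and $f\in\mathcal M_G$, then*
$$\mathbb E_f[\tau]\le CH\Big(\log\frac1\delta+\log^3(2K)+\log\log(4H)\Big).\tag{7}$$

*(iii) If $f\in\mathcal M_p$ with $p<1$, then (7) holds with $(1-p)^{-2}$ in place of $H$.*

The proof is in Appendix D. By (3) and Theorem 2(i), the leading term of (7) is optimal up to a universal constant even among policies that know $G$. By Theorem 2(ii), the whole bound is within logarithmic factors of what is possible when $f$ is known up to relabeling.

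For $p\ge1/2$, Theorem 1 and Proposition 2 of FCR give a worst-case lower bound of $(1-p)^{-2}\mathrm{kl}(\delta,1-\delta)$ on $\mathcal M_p$. The leading term in part (iii) matches it up to a constant.

**Remark 2.** The error bound uses only (4). It therefore remains valid when preferences change over time, even in response to past votes, provided that they keep the same favorite. ⋄

## 8. Examples

Both examples use the estimate (11) in Appendix A.

**One good product among equals.** Let $u=(\Delta,0,\dots,0)$. The last constraint in (6) involves only $n_M$, and meeting it meets all the others. Hence $H=1/\eta_{MM}$. Define $x_K$ by $R(x_K)=1/K$. As $\Delta\downarrow0$, the index is within universal constant factors of $1/(K\Delta^2r(x_K)^2)$.

| Noise | Order of $r(x_K)$ | Order of $H$ |
|---|---|---|
| Logit | $1/K$ | $K/\Delta^2$ |
| Probit | $\sqrt{\log K}/K$ | $K/(\Delta^2\log K)$ |
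| Exponomial | $1$ | $1/(K\Delta^2)$ |

Halve-and-Verify attains all three rates with no input other than $\delta$.

**Known losers can help.** Under exponomial noise, let $u_1=0$ and $u_2=-\Delta$, and add $n\ge2$ products with utility $-1/n$, where $\Delta\le1/n$. Then $\Lambda_i(s)=(s+u_i)^+$, and $\Lambda_{[K]}$ reaches 1 in the interval $[1/n,2/n]$. The full menu gives $H\le60/(n\Delta^2)$, whereas the pair $\{1,2\}$ alone costs order $1/\Delta^2$. Continuing to display clearly inferior products saves a factor of order $n$. For this reason, Step 3 may return to any earlier display.

## 9. Concluding Remarks and Further Directions

For the standard random utility models with independent noise, a company that wants its best product can drop the parametric assumption at the cost of a constant factor. Logarithmically many nested menus capture the optimal rate, again up to a constant.

Several questions remain open. We do not know whether the factor 7 in Theorem 1 can be lowered to 2. The constants in Theorems 2 and 3 are large and unoptimized, and we make no claim about numerical performance. Our merging argument needs unrestricted menu sizes. Capacity limits, a no-purchase option and correlated noise are not covered.

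## Appendix A: The Race Representation

We use Chebyshev's association inequality: under any distribution on the line, two nondecreasing functions have nonnegative covariance.

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $r(x)<r(y)$ for some $x<y$, log-concavity would make $r$ integrable at $-\infty$, contradicting $G(-\infty)=0$. So $r$ is nonincreasing. With $b=\sup\{x:r(x)>0\}$, the function $R$ is a decreasing bijection from $(-\infty,b)$ to $(0,\infty)$.

Put $\Delta_i=u_1-u_i$ and $Z_i=R(\xi_i-\Delta_i)$. The largest utility corresponds to the smallest $Z_i$. With $x=R^{-1}(s)$,
$$\Lambda_i(s)=R(x+\Delta_i),\qquad h_i(s)=\frac{r(x+\Delta_i)}{r(x)}.$$
The ratio lies in $[0,1]$, equals 1 when $\Delta_i=0$, and is nonincreasing in $\Delta_i$. By log-concavity it is nonincreasing in $x$, and hence nondecreasing in $s$. ∎

Define
$$D_j(s)=s-\Lambda_j(s),\qquad d_j(s)=D_j(s)/s,\qquad\mathcal E_j(s)=D_j(s)^2/s.$$
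The function $D_j$ is concave and nondecreasing, so $d_j$ is nonincreasing. All three functions are nondecreasing in $j$, and they are positive on $(0,\infty)$ when $u_j<u_1$. Also,
$$\mathbb E[D_j(Z_S)]=\int_0^\infty(1-h_j)e^{-\Lambda_S}=\mu_S\big(1-\rho_j(S)\big).\tag{8}$$
For regular $G$, it follows that choice probabilities are positive and ordered by index, and that $\mathcal M_G\subseteq\mathcal F$. Moreover, (1) applies to each $f^j$.

*Proof of Lemma 2.* Let $\langle\cdot\rangle$ denote the mean under the density $e^{-\Lambda_S}/\mu_S$. Write $\mu=\mu_S$ and $\rho=\rho_j(S)=\langle h_j\rangle$.

Refine the vote by also revealing $Z_S$ whenever the winner is not $j$. This can only increase the divergence. An outcome $(i,s)$ with $i\ne j$ has density $h_i(s)e^{-\Lambda_S(s)}$ under $f$, and $e^{-D_j(s)}$ times this density under $f^j$. The outcome $j$ has probabilities $\mu\rho$ and $\mu\langle e^{-D_j}\rangle$. Using (8),
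$$\mathrm{KL}_S(f\|f^j)\le\mu\rho\log\frac{\rho}{\langle e^{-D_j}\rangle}+\mu(1-\rho)-\mu\langle h_jD_j\rangle.$$
Jensen's inequality and then Chebyshev's inequality give
$$-\rho\log\langle e^{-D_j}\rangle\le\langle h_j\rangle\langle D_j\rangle\le\langle h_jD_j\rangle.$$
This proves the first claim.

For the second, $w=e^{-\Lambda_{S'\setminus S}}$ is nonincreasing, so $\rho_j(S')=\langle h_jw\rangle/\langle w\rangle\le\langle h_j\rangle$. ∎

### A.2. Auxiliary Estimates

Let $J(\rho)=\mathrm{JS}(1,\rho)$. For $\rho\in[0,1]$,
$$\tfrac12(1-\rho)^2\le\psi(\rho)\le(1-\rho)^2,\qquad\psi(\rho)\le2J(\rho).\tag{9}$$
Indeed, $\psi$, $J$ and their first derivatives vanish at 1, and $1\le\psi''=1/\rho\le2/(\rho(1+\rho))=2J''$. The bound $\psi\le(1-\rho)^2$ follows from $\log\rho\le\rho-1$. Both $\psi$ and $J$ are nonincreasing on $[0,1]$.

Define the *scale* $\theta(S)$ of a menu by $\Lambda_S(\theta(S))=1$.

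**Lemma 3.** *Let $j\in S$ and $\theta=\theta(S)$. Then $\theta/2\le\mu_S\le\theta$, and*
$$1-\rho_j(S)\ge d_j(\theta)/e,\qquad\mathrm{KL}_S(f\|f^j)\le2\mathcal E_j(\theta).\tag{10}$$
*If also $1\in S$, then*
$$\mathcal E_j(\theta)/30\le\Big(\sqrt{f(1|S)}-\sqrt{f(j|S)}\Big)^2\le2\mathcal E_j(\theta).\tag{11}$$

*Proof.* The variable $\Lambda_S(Z_S)$ is standard exponential and $\Lambda_S$ is convex. So $\Lambda_S(\mu_S)\le1$, that is, $\mu_S\le\theta$. On $[0,\theta]$ we have $\Lambda_S(s)\le s/\theta$, so $\mu_S\ge(1-1/e)\theta$.

Write $\rho=\rho_j(S)$. Restricting the integral in (8) to $[0,\theta]$, and separately applying Jensen's inequality to $D_j$, gives
$$D_j(\theta)/e\le\mu_S(1-\rho)\le D_j(\theta).$$
This yields the first part of (10), and also
$$\mathcal E_j(\theta)/e^2\le\mu_S(1-\rho)^2\le2\mathcal E_j(\theta).$$
The remaining claims follow from Lemma 2, from (9), and from $(1-\rho)^2/4\le(1-\sqrt\rho)^2\le(1-\rho)^2$. ∎

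**Lemma 4.** *For regular $G$ and $f\in\mathcal M_G$, we have $T_G\ge1/2.2$.*

*Proof.* Consider the continuous function
$$v\mapsto\sum_{j\ge2}R\big(R^{-1}(1)+v-u_j\big),$$
which is at least 1 at $v=u_2$. If it is at least 1 at $u_1$, set $v=u_1$. Otherwise choose $v\in[u_2,u_1)$ where it equals 1.

Let $\tilde f$ be $f$ with $u_1$ lowered to $v$, and mark its clock quantities with tildes. Choose weights $\omega_j$, for $j\ge2$, proportional to $\tilde\Lambda_j(1)$ and summing to 1. Then $\omega_j\le\tilde\Lambda_j(1)$. Since (1) applies to each $\tilde f^j$, it suffices to show that
$$\sum_{j\ge2}\omega_j\,\mathrm{KL}_S(f\|\tilde f^j)\le2.2\quad\text{for every }S.$$

*Case 1: $1\notin S$ or $v=u_1$.* Then $f$ and $\tilde f$ agree on $S$. By Lemma 2, the sum is at most $\tilde\mu_S\min(1,\tilde\Lambda_S(1))$. This is at most 1, because $\tilde\mu_S\tilde\Lambda_S(1)\le\tilde\Lambda_S(\tilde\mu_S)\le1$ when $\tilde\mu_S\ge1$.

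*Case 2: $1\in S$ and $v<u_1$.* Reveal the winning utility $x$ whenever the winner $i$ is not 1. Under $f$, the outcome $(i,x)$ has density
$$r(x-u_i)\exp\Big(-\sum_{k\in S}R(x-u_k)\Big).$$
Passing to $\tilde f^j$ does not decrease the first factor. It increases the sum in the exponent by at most $R(x-v)\le R(x-u_1)=Z_S$. These outcomes therefore contribute at most $\mu_S\le1$ to the divergence.

Under $\tilde f^j$, the total cumulative hazard is at most $3s$ on $[0,1]$. So product 1 wins with probability at least $(1-e^{-3})/3$, and this outcome contributes at most $\log(3/(1-e^{-3}))<1.2$. ∎

## Appendix B: Proof of Theorem 1

Take a design that satisfies (1) for $\mathcal M_G$, with total weight $N$. Let $y(S)=N(S)\mu_S$. By Lemma 2, $\sum_{S\ni j}y(S)\psi(\rho_j(S))\ge1$ for each $j\ge2$. Choose $\chi_j\in(0,1]$ so that
$$\sum_{S\ni j}\chi_j\,y(S)\,\psi(\rho_j(S))=1.\tag{12}$$
Put $y_j=\chi_j\sum_{S\ni j}y(S)$ and $y_*=\max_{j\ge2}y_j$.

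**Step 1: Random merging.** We claim that
$$T_0\le\kappa N+by_*\quad\text{whenever }\kappa,b>0\text{ and }b(1-e^{-\kappa/b})\ge2.\tag{13}$$

Let $Y=by_*$. Independently for each $S$, draw a Poisson number of copies of $S$ with mean $\kappa y(S)/Y$. Let $U$ be the union of $\{1\}$ and all the copies. Define a new design by
$$N'(S')=Y\,\mathbb P(U=S')/\mu_{S'}.$$

We first bound its weight. Every menu satisfies $1/\mu_S=\sum_{i\in S}\rho_i(S)$. Each $i\in U\setminus\{1\}$ lies in a drawn menu $S$, and $\rho_i(U)\le\rho_i(S)$ by Lemma 2. Hence
$$\sum_{S'}N'(S')=Y\,\mathbb E\sum_{i\in U}\rho_i(U)\le Y\Big(1+\sum_S\frac{\kappa y(S)}{Y\mu_S}\Big)=Y+\kappa N.$$

We next check (5). For product $j$, its left side equals $Y\,\mathbb E[\mathbb I\{j\in U\}J(\rho_j(U))]$. Mark each copy containing $j$ independently with probability $\chi_j$. The number of marked copies is Poisson with mean $\kappa y_j/Y$. Given that there is at least one, a uniformly chosen marked copy equals $S$ with probability $\chi_jy(S)/y_j$.

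For that copy, Lemma 2 and (9) give $J(\rho_j(U))\ge\psi(\rho_j(S))/2$. By (12), the left side of (5) is at least
$$\frac{Y}{2y_j}\big(1-e^{-\kappa y_j/Y}\big)\ge\frac b2\big(1-e^{-\kappa/b}\big)\ge1,$$
because $(1-e^{-x})/x$ is decreasing. This proves (13).

**Step 2: The first bound.** We have
$$\sum_{S\ni j}y(S)\rho_j(S)=\sum_{S\ni j}N(S)f(j|S)\le N.$$
By Cauchy–Schwarz, (9) and (12),
$$y_j\le N+\sum_{S\ni j}\chi_jy(S)\big(1-\rho_j(S)\big)\le N+\sqrt{2y_j}\le N+\frac{y_j}6+3.$$
So $y_*\le1.2N+3.6$. Taking $b=3$ and $\kappa=3\log3<3.3$ in (13) gives $T_0\le7N+11$. Let $N\downarrow T_G$. Lemma 4 then gives $7T_G+11\le32T_G$.

**Step 3: The second bound.** Since $1-e^{-x}\ge x/(1+x)$, the condition in (13) holds whenever $1/\kappa+1/b=1/2$. Optimizing over such pairs gives
$$T_0\le2\big(\sqrt N+\sqrt{y_*}\big)^2.$$

Let $j\ge2$, $S\ni j$ and $\theta=\theta(S)$. If $\theta\ge2$, then $\Lambda_j(\theta)\le1$ gives $d_j(\theta)\ge1/2\ge\gamma/2$. If $\theta<2$, then $d_j(\theta)\ge D_2(2)/2\ge\gamma/2$, because (8) and Jensen's inequality give $\gamma\le D_2(\mu_{\{1,2\}})\le D_2(2)$.

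In both cases, (9) and (10) give $\psi(\rho_j(S))\ge\gamma^2/(8e^2)$. By (12), $\sqrt{2y_*}\le4e/\gamma<11/\gamma$. Letting $N\downarrow T_G$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

### C.1. Preliminaries

Let $\phi_l=\theta([K_l])$, so that $1=\phi_0\ge\phi_1\ge\dots\ge\phi_M$. Every menu has scale at least $\phi_M$. Since $\Lambda_{[K_l]}\le2\Lambda_{[K_{l-1}]}$, convexity gives $\phi_l\ge\phi_{l-1}/2$.

**Lemma 5.** *Suppose a design of total weight $N$ satisfies $\sum_{S\ni j}N(S)\mathcal E_j(\theta(S))\ge1$ for all $j\ge2$. Then $H\le480\max(1,N)$.*

### C.2. Main Body of Proof

(i) By (10), twice any design satisfying (1) for $\mathcal M_G$ meets the hypothesis of Lemma 5. With Lemma 4,
$$H\le480\max(1,2T_G)\le1056\,T_G.$$
The middle inequality holds because $\mathcal M_G\subseteq\mathcal F$.

For the last inequality, let $f'\in\mathcal F$ have favorite $j\ne1$, and choose $k$ with $t_k\le j\le K_k$. For $l\ge k$ and $S=[K_l]$ we have $f'(j|S)\ge f'(1|S)$. Hence
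$$\mathrm{KL}_S(f\|f')\ge\sum_{i\in\{1,j\}}\Big(\sqrt{f(i|S)}-\sqrt{f'(i|S)}\Big)^2\ge\tfrac12\Big(\sqrt{f(1|S)}-\sqrt{f(j|S)}\Big)^2\ge\tfrac12\eta_{kl}.$$
So twice an optimal solution of (6) satisfies (1).

(ii) Precede the policy by a uniformly random relabeling. The expected stopping time $\bar\tau$ of the new policy under $f$ is the average in the statement. We may assume it is finite.

The preference $f^j$ is symmetric in 1 and $j$, so under $f^j$ the new policy selects 1 with probability at most $1/2$. Apply (2) to the event that it selects 1 by time $n$, and let $n\to\infty$. This gives
$$\sum_{S\ni j}\mathbb E_f[N_S]\,\mathrm{KL}_S(f\|f^j)\ge\mathrm{kl}(3/4,1/2)>1/8.$$
By (10) and Lemma 5, $H\le480\max(1,16\bar\tau)$. Given that it takes no vote, the new policy is correct with probability at most $1/2$. Hence $\bar\tau\ge1/2$, and $H\le7680\,\bar\tau$. ∎

### C.3. Proof of Lemma 5

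By (11), it suffices to find $n_l\ge0$, of total at most $16\max(1,N)$, such that
$$\sum_{l\ge k}n_l\,\mathcal E_{t_k}(\phi_l)\ge1\quad\text{for all }k.\tag{14}$$

**Step 1: Matching scales.** Let $N_l$ be the weight of the menus with $\phi_l\le\theta(S)<\phi_{l-1}$. For these menus, $\mathcal E_i(\theta(S))\le2\mathcal E_i(\phi_l)$ for every $i$.

Call $k$ *served* if $\sum_{l\ge k}N_l\mathcal E_{t_k}(\phi_l)\ge1/4$. Set $y_k=0$ if $k$ is served, and $y_k=d_{t_k}(\phi_{k-1})^{-2}$ otherwise.

Suppose $k$ is not served, and let $2\le i\le t_k$. Menus of scale below $\phi_{k-1}$ contribute less than $1/2$ to the constraint for $i$. Every other menu has $\mathcal E_i(\theta(S))\le\theta(S)/y_k$. Therefore
$$\sum_{S\ni i:\ \theta(S)\ge\phi_{k-1}}N(S)\,\theta(S)\ge y_k/2.\tag{15}$$

Let $\alpha_i(s)=\Lambda_i(s)/s$, which is nondecreasing, and let $V_i=\sum_{S\ni i}N(S)\Lambda_i(\theta(S))$. Then $\sum_iV_i=N$. For the same $k$ and $i$, (15) gives
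$$y_k\,\alpha_i(\phi_{k-1})\le2V_i.\tag{16}$$

We also have $y_k\le4\max(1,N)$. If $d_2(1)\ge1/2$, then $y_k\le4$ by definition. Otherwise $\Lambda_2(2)>1$, so every menu containing 2 has scale at most 2, and (15) gives $y_k\le4N$.

**Step 2: The nested design.** Let $Y_l=\max_{k\ge l}y_k$, with $Y_{M+1}=0$, and let $z_l=Y_l-Y_{l+1}$. Set
$$n_l=4N_l+z_l/\phi_l.$$
The first term gives (14) when $k$ is served. Otherwise, the second term contributes
$$\sum_{l\ge k}z_l\,d_{t_k}(\phi_l)^2\ge Y_k/y_k\ge1.$$

**Step 3: Its weight.** The definition of scale gives $1/\phi_l\le2/\phi_{l-1}=2\sum_{i\le2^{l-1}}\alpha_i(\phi_{l-1})$. Hence
$$\sum_l\frac{z_l}{\phi_l}\le2\sum_i\ \sum_{l:\,2^{l-1}\ge i}z_l\,\alpha_i(\phi_{l-1}).$$
For $i=1$, the inner sum is $Y_1$. For $i\ge2$, let $k$ be the smallest index in the inner sum with $z_k>0$, if there is one. Then $Y_k=y_k>0$, so $k$ is not served. By (16), the inner sum is at most $Y_k\alpha_i(\phi_{k-1})\le2V_i$. Altogether,
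$$\sum_ln_l\le4N+2Y_1+4N\le16\max(1,N).\qquad∎$$

## Appendix D: Proof of Theorem 3

### D.1. Preliminaries

For $i\in A$, let $x(i|A,q)$ be the square root of the probability that the display $(A,q)$ produces a vote for $i$.

Suppose the shares of $f$ are nonincreasing in the index in every menu. We say that $f$ *admits budget* $B\ge1$ if there are numbers $n_l\ge0$ and $g_{kl}\ge0$, for $1\le k\le l\le M$, with two properties:

- **(B-1)** $\sum_ln_l\le B$, and $\sum_{l\ge k}n_lg_{kl}^2\ge1$ for every $k$.
- **(B-2)** For every $l$ and every $A\ni1$ of size $K_l$, there is $q\in Q$ with the following property. For each $k\le l$, if $i\in A$ has at least $2^{k-1}$ smaller indices in $A$, then $x(1|A,q)-x(i|A,q)\ge g_{kl}$.

**Lemma 6.** *If $G$ is regular, every $f\in\mathcal M_G$ admits budget $360H$. Every $f\in\mathcal M_p$, labeled by its ranking, admits budget $68(1-p)^{-2}$.*

### D.2. Main Body of Proof

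**Step 1: Errors.** Condition on the history before the verification step of epoch $m$. If $c$ is not the favorite, then (4), applied to the favorite, shows that $c$ is selected with probability at most $\delta_m$. The $\delta_m$ sum to $\delta$.

**Step 2: Estimates.** The Chernoff bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that an estimate $\hat x$ from $n$ votes errs by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2}$. An epoch makes at most $3K(M+2)\le6K^2$ estimates. So with probability at least $15/16$, all of them are within $\varepsilon$. Call this the *good event*.

**Step 3: Halving.** Suppose $f$ admits budget $B\le2^m$, so that $\varepsilon\sqrt B\le1/12$. We claim that on the good event $c=1$ and the allocation program has value at least $1/(4B)$.

Every arc goes from a smaller index to a larger one, so the graphs are acyclic. The head of an arc therefore has strictly more ancestors than its tail. In particular, no arc leads from a dropped product to a retained one.

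Suppose $1\in A_k$, and for $l\ge k$ let $q_l$ be given by (B-2) for $A_l$. Take $j\in A_k\setminus A_{k-1}$, and let $i$ be the largest index in $A_{k-1}\cup\{j\}$. Then $i$ has at least $2^{k-1}$ smaller indices in every $A_l$ with $l\ge k$. Either $i=j$, or there is no arc $j\to i$. In both cases, for $l\ge k$,
$$\hat x_{lq_l}(1)-\hat x_{lq_l}(j)\ge\hat x_{lq_l}(1)-\hat x_{lq_l}(i)-2\varepsilon\ge g_{kl}-4\varepsilon.\tag{17}$$

If $j=1$, then $g_{kl}\le4\varepsilon$ for all $l\ge k$. By (B-1) this would give $1\le16\varepsilon^2B\le1/9$, which is false. By downward induction on $k$, we conclude that $c=1$.

Now (17) gives $\hat g_{lq_l}(j)\ge g_{kl}-6\varepsilon$. By Minkowski's inequality,
$$\Big(\sum_{l\ge k}n_l\,\hat g_{lq_l}(j)^2\Big)^{1/2}\ge1-6\varepsilon\sqrt B\ge\tfrac12.$$
Giving the pair $(l,q_l)$ probability proportional to $n_l$ proves the claim.

**Step 4: Verification.** On the good event, consider a bet with $\hat g>0$. Let $x>y$ be the true root shares of $c$ and $j$, so that $g=x-y\ge\hat g$. Since $\hat x(c)>2\varepsilon$, we have $x\le\hat x(c)+\varepsilon\le3x$. Hence
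$$\frac{\hat g}{6x}\le\beta\le\frac g{2x}.$$
Using $x^2+y^2\le x(x+y)$, the multiplier $X$ satisfies
$$\mathbb E[1/X]=1-\frac{\beta\big[(x^2-y^2)-\beta(x^2+y^2)\big]}{1-\beta^2}\le1-\frac{\beta gx}2\le1-\frac{\hat g^2}{12}.$$
The same final bound holds when $\hat g=0$.

Suppose the allocation program has value at least $1/(4\cdot2^m)$. Then each round multiplies $\mathbb E[1/W_j]$ by at most $1-1/(48\cdot2^m)$. At the end, $\mathbb E[1/W_j]\le\delta_m/(16K)$. By Markov's inequality and a union bound, all wealths reach $1/\delta_m$ with probability at least $15/16$.

**Step 5: Summing over epochs.** Each epoch with $2^m\ge B$, if reached, stops with probability at least $7/8$. Epoch $m$ uses
$$O\Big(2^m\big[\log(1/\delta)+\log^3(2K)+\log(m+1)\big]\Big)$$
votes. Summing the resulting series gives
$$\mathbb E_f[\tau]=O\Big(B\big[\log(1/\delta)+\log^3(2K)+\log\log(4B)\big]\Big)\tag{18}$$
with a universal constant. Lemma 6 now gives parts (ii) and (iii).

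For a general $f\in\mathcal F$, let $g_0>0$ be the smallest lead of the favorite in root share over another member of $A$, taken over all $(A,q)$ with the favorite in $A$. Suppose $2^m\ge g_0^{-2}$, so that $\varepsilon\le g_0/12$. On the good event, the favorite has no ancestor and is an ancestor of every other product, so it becomes $c$. The full menu gives the allocation program a value of at least $g_0^2/4$. Step 4 applies, and (18) holds with $B=g_0^{-2}$. Together with Step 1, this proves part (i). ∎

### D.3. Proof of Lemma 6

*Random utility models.* Fix $A\ni1$ of size $K_l$, and write $\phi=\phi_l$ and $\Lambda^q=\Lambda_A+q\Lambda_{[K]\setminus A}$. Then $\Lambda^0(\phi)\le1\le\Lambda^1(\phi)$. Take the largest $q\in Q$ with $\Lambda^q(\phi)\le1$.

Moving to the next element of $Q$ at most doubles $\Lambda^q$. For $q=0$, this holds because $2^{-M}\Lambda_{[K]\setminus A}\le\Lambda_1\le\Lambda_A$. Hence $\Lambda^q(\phi)\ge1/2$. By convexity, the solution $\theta$ of $\Lambda^q(\theta)=1$ lies in $[\phi,2\phi]$. Also $\theta\le1$, since $1\in A$.

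The smallest clock in the padded display has survival function
$$\bar F(s)=e^{-\Lambda_A(s)}\prod_{i\notin A}\big(1-q+qe^{-\Lambda_i(s)}\big),$$
and a product $i\in A$ has share $\int h_i\bar F$. By Jensen's inequality, $\bar F\ge e^{-\Lambda^q}\ge1/e$ on $[0,\theta]$. So the shares of 1 and $i$ differ by at least $D_i(\theta)/e$.

For $s\le1$ we have $\Lambda_i(s)\le1$, and hence $1-e^{-\Lambda_i(s)}\ge\Lambda_i(s)/2$. It follows that $\bar F(s)\le e^{-\Lambda^q(s)/2}\le e^{-s/(2\theta)}$ on $[\theta,1]$. For $s>1$, the clock of product 1 gives $\bar F(s)\le\bar F(1)e^{-(s-1)}$. The share of product 1 is therefore at most
$$\theta+2\theta e^{-1/2}+e^{-1/(2\theta)}\le3\theta.$$
Consequently, for $i\in A$ with $i\ge t_k$,
$$\big(x(1|A,q)-x(i|A,q)\big)^2\ge\frac{D_i(\theta)^2}{12e^2\theta}\ge\frac{\mathcal E_{t_k}(\phi)}{180}\ge\frac{\eta_{kl}}{360},$$
where the last step uses (11). Take $g_{kl}^2=\eta_{kl}/360$, and multiply an optimal solution of (6) by 360.

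*The class $\mathcal M_p$.* Let $a=1-p$ and use $q=0$. In a menu of size $K_l$ containing 1, product 1 has share at least $\max(2^{-l},a)$. So (B-2) holds with
$$g_{kl}^2=\max(2^{-l},a)\big(1-p^{2^{k-2}}\big)^2.$$
We have $1-p^x\ge\frac12\min(1,ax)$. If $2^ka\le4$, then $g_{kk}^2\ge2^ka^2/64$. Otherwise $g_{kM}^2\ge a/4$. Take $n_l=64\cdot2^{-l}/a^2$, and add $4/a$ to $n_M$. Then (B-1) holds with $B=68/a^2$. ∎

## Appendix E: Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* Let $L=\log(2/\delta)$. Show every menu $\lceil\sqrt L\rceil$ times, and let $\hat f$ be the empirical preference.

Suppose $\hat f$ is positive, has a favorite $c$, and satisfies $T_0(\hat f)\le L$. Take an optimal design $\hat N$ for $T_0(\hat f)$, and show each $S\ni c$ a further $\lceil(L+L^{9/10})\hat N(S)\rceil$ times. Against each $j\in S\setminus\{c\}$, bet
$$\beta=\frac{\hat f(c|S)-\hat f(j|S)}{\hat f(c|S)+\hat f(j|S)}.$$
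Select $c$ if every final wealth is at least $2/\delta$. In all other cases, run Algorithm 1 with tolerance $\delta/2$. By (4) and Theorem 3(i), this policy is $\delta$-accurate on $\mathcal F$.

Fix a positive $f\in\mathcal F$. By Hoeffding's inequality, $\|\hat f-f\|_\infty\le L^{-1/5}$ except with probability $\exp(-\Omega(L^{1/10}))$. The betting stage never uses more than $O(L^2)$ votes, so its expected cost on the exceptional event is $o(1)$.

Outside that event, for large $L$, the candidate is correct and $T_0(\hat f)=(1+o(1))T_0(f)$. This is because all coefficients in (5) are positive and continuous at $f$. Each final log-wealth then has mean at least $L+L^{9/10}-O(L^{4/5})$ and variance $O(L)$.

Algorithm 1 is therefore called with probability $o(1)$, and it costs $O(L)$ in expectation. The total is $(T_0(f)+o(1))L$. The last claim follows from (3). ∎

*Proof of Proposition 2.* Let $\rho=e^{-\Delta}$. For $j\ge2$, replace the shares of 1 and $j$ by their average in every menu containing both. Product $j$ then has a largest share in every menu containing it, so the new preference is a limit of members of $\mathcal F$ with favorite $j$. Constraint (1) gives
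$$J(\rho)\sum_{S\ni1,j}N(S)\mu_S\ge1.$$
Sum over $j$, and use $(|S|-1)\mu_S\le1/\rho$. This yields
$$T(f;\mathcal F)\ge(K-1)\rho/J(\rho)\sim4(K-1)/\Delta^2.$$

For the parametric company, put weight $w$ on $[K]$ and weight $(1-w)/(K-1)$ on each pair $\{1,k\}$, where $0<w<1$. Write an alternative as $u+z$ with $\sum_iz_i=0$. Then $z_j-z_1\ge\Delta$ for some $j$. The weighted divergence is convex in $z$ and vanishes at 0. As $\Delta,|z|\to0$, it equals $1+o(1)$ times
$$\frac w{2K}\sum_iz_i^2+\frac{1-w}{8(K-1)}\sum_{k\ge2}(z_1-z_k)^2.$$
This quadratic form is at least
$$\frac{wz_j^2}{2K}+\frac{(1-w)z_1^2}8\ge\frac{\Delta^2}{2K/w+8/(1-w)}.$$
For $|z|>\sqrt\Delta$, convexity makes the divergence $\Omega(\Delta)$, which is larger. The best choice of $w$ makes the denominator $2(\sqrt K+2)^2$. ∎

*Proof of Proposition 3.* Let $\Delta=1/n$, $u_1=\Delta$ and $u_2=0$. Give the set $I$ of the other $n$ products utility $\Delta-1$. No member of $I$ can beat product 1. The probability $a$ that some member of $I$ beats product 2 satisfies
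$$\Delta\ge a\ge\frac\Delta2\big(1-(1-\Delta/2)^n\big)\ge\frac\Delta6.$$

Put weight $12n$ on each of $\{1\}\cup I$ and $\{2\}\cup I$, and weight 4 on $[K]$. We check (1) for $\mathcal M_G$, bounding divergences below by squared differences of root probabilities.

If an alternative has best product 2, let $x$ be the share it gives to $I$ in $\{2\}\cup I$. It gives $I$ a share of at least $x$ in $\{1\}\cup I$, where the true share is zero. The two divergences therefore sum to at least $(\sqrt a-\sqrt x)^2+x\ge a/2\ge1/(12n)$.

If its best product lies in $I$, let $x$ be the share it gives to product 1 in $[K]$. Its best product has a share of at least $x$, while the true share of that product is zero. The divergence on $[K]$ is then at least $(\sqrt{f(1|[K])}-\sqrt x)^2+x\ge1/4$. Hence $T_G\le24n+4$.

For the lower bound, replace the shares of 1 and 2 by $1/2$ in every menu containing both. In every other menu containing 2, its share is already at least $1-\Delta\ge1/2$. The result is thus a limit of members of $\mathcal F$ with favorite 2. Its divergence from $f$ on any menu is at most
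$$\mathrm{kl}\big(\tfrac12+\Delta-\tfrac{\Delta^2}2,\tfrac12\big)\le4\Delta^2.$$
So $T(f;\mathcal F)\ge n^2/4$. ∎
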